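# SUBMONOTONE OPERATORS AND THE SPLITTING OF QUASIDIFFERENTIABLE SUPERPOTENTIALS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

In this paper, we study the operators that describe the ascending and descending branches of a set-valued variational inequality. Let $T$ be an upper semicontinuous operator with nonempty compact convex values on an open subset of $\mathbb R^n$, submonotone in the strict sense of Spingarn. We prove that there is an operator $S$ of the same kind such that $T+S$ is the subdifferential of a lower-$C^1$ function. No cyclic condition and no rate of submonotonicity are assumed. One can take $S$ single-valued and continuous exactly when the circulation of $T$ around small triangles is negligible. This is always the case for $n\le2$, but not for $n\ge3$. As a consequence, a locally Lipschitz superpotential is a difference of two lower-$C^1$ functions if and only if it has a quasidifferential $[T,V]$ with $T$ and $-V$ submonotone. An example shows that an upper semicontinuous quasidifferential is not sufficient.

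*AMS Subject Classification:* 49J40, 49J52, 47H05.

*Keywords and phrases:* Variational inequalities, Submonotone operators, Quasidifferentials, Lower-$C^1$ functions, Monge-Ampère equation.

## 1. Introduction.

Many laws of nonsmooth mechanics are multivalued and are not monotone. Panagiotopoulos and Stavroulakis [18] describe such laws by quasidifferentiable superpotentials in the sense of Demyanov and Rubinov [9], so that one set-valued operator $T$ carries the upward jumps of the law and another operator $V$ carries the downward jumps. Noor [17] made this pair the data of a variational inequality, and noted that his auxiliary principle may involve operators which have no potential. Two questions underlie this formulation. Can a branch be completed to an operator which has a potential? If the whole law has a superpotential, does it split into one superpotential for each branch?

The hypotheses of the existence theorem in [17] exclude the jumps, because a monotone operator which is continuous in the Hausdorff metric is single-valued, see Liu and Li [16] and Lemma 2.2 below. The property of having only upward jumps is expressed instead by the strict submonotonicity of Spingarn [23]. Unlike monotonicity, it survives continuous perturbations, nonnegative continuous coefficients and $C^1$ changes of variables. Spingarn proved that the locally Lipschitz functions whose subdifferentials have this property are the lower-$C^1$ functions, that is, the local maxima of compact families of $C^1$ functions. For optimality conditions for differences of such functions, see [2]. Janin [12] and Daniilidis, Georgiev and Penot [8] obtained a potential for a submonotone operator under a condition on cycles of every length. For monotone operators, the decomposition of Asplund [3] extracts a subdifferential and leaves an acyclic remainder.

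We answer both questions in finite dimensions, for all submonotone branches. Our main result, Theorem 4.1, states that every maximal submonotone operator on an open subset of $\mathbb R^n$ is a summand of the subdifferential of a lower-$C^1$ function, with a submonotone complement. It leads to a characterization of the differences of lower-$C^1$ functions by their quasidifferentials (Theorem 5.1). We also prove that a condition on triangles alone gives a potential up to a continuous field (Theorem 3.1), and that in the plane no condition is needed (Theorem 3.2). To our knowledge these results are new, except that for *monotone* operators in the plane the last one can also be deduced from the results of Alberti and Ambrosio [1] and Bourgain and Brezis [4].

A submonotone operator is close to a monotone one at each small scale, but the errors need not be summable over the scales. We overcome this by means of a volume inequality which passes from one scale to the next with arbitrarily small loss, and by a rule under which this loss is incurred only rarely.

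Several ideas come from other subjects. The combination of a Monge-Ampère equation with the Cauchy-Schwarz inequality in Lemma 4.1 is a real version of an argument of Popovici [19] in complex geometry, which continues work of Chiose and Xiao. The trace inequality obtained there is the subsolution form of Donaldson's $J$-equation [10]. The use of a square function along a curve goes back to Jones [13], and averaging over random partitions is familiar from the work of Lee and Naor [15].

In Section 2, we state the problem and collect the tools. Section 3 contains the integration theorems. In Section 4, we construct the complement $S$. In Section 5, we apply it to superpotentials and variational inequalities.

## 2. Preliminaries.

Let $\Omega\subset\mathbb R^n$ be open. We write $B(x,r)$ for closed balls, $B=B(0,1)$, and $h_H$ for the support function of a set $H$. An *operator* on $\Omega$ is a locally bounded set-valued map into $\mathbb R^n$ whose values are nonempty on a dense subset. A *field* is a single-valued Borel operator defined at every point.

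Let $K\subset\Omega$ be closed and convex, and let $T,V$ be operators with nonempty compact convex values. The additive case of the problem in [17] asks for $u\in K$, $w\in T(u)$ and $y\in V(u)$ such that

$$\langle w+y,v-u\rangle\ge0,\qquad\text{for all }v\in K.\tag{2.1}$$

Its strong form asks for $u\in K$ such that

$$\max_{w\in T(u)}\langle w,v-u\rangle+\min_{y\in V(u)}\langle y,v-u\rangle\ge0,\qquad\text{for all }v\in K.\tag{2.2}$$

By the minimax theorem, (2.2) means that for each $y\in V(u)$ some $w\in T(u)$ satisfies (2.1).

**Example 2.1.** A superpotential $W$ has the *quasidifferential* $[T,V]$ if its directional derivative is

$$W'(u;e)=\max_{w\in T(u)}\langle w,e\rangle+\min_{y\in V(u)}\langle y,e\rangle\qquad\text{for all }u,e.$$

Then (2.2) is the first order condition for a minimum of $W$ on $K$. Neither this formula nor (2.2) changes when $[T,V]$ is replaced by $[T+S,V-S]$, where $S$ has nonempty compact convex values.

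**Definition 2.1.** *An operator $F$ is $\varepsilon$-monotone on a set $U$ if*

$$\langle w-w',x-x'\rangle\ge-\varepsilon|x-x'|,\qquad x,x'\in U,\ w\in F(x),\ w'\in F(x').\tag{2.3}$$

*It is submonotone (strictly submonotone in* [23]*) if, for each $\varepsilon>0$, it is $\varepsilon$-monotone on a neighbourhood of each point of $\Omega$.*

If $F$ is submonotone on $\mathbb R^n$ with compact support, we let $\omega(r)$ be the least $\varepsilon\ge0$ for which (2.3) holds whenever $|x-x'|\le r$. By compactness, $\omega(r)\to0$ as $r\to0$.

**Special Cases.**

I. Monotone operators and continuous fields are submonotone.

II. Locally finite sums of submonotone fields with nonnegative continuous coefficients are submonotone.

III. A function $E$ is *lower-$C^1$* if locally $E(x)=\max_s f(x,s)$, where $s$ ranges over a compact space and $f,\nabla_xf$ are jointly continuous. By [23], a locally Lipschitz $E$ is lower-$C^1$ if and only if its Clarke subdifferential $\partial E$ is submonotone. In this case $E'(x;e)=h_{\partial E(x)}(e)$.

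We use the notation

$$F^\sigma(x)=\overline{\operatorname{conv}}\,F(B(x,\sigma)),\qquad \overline F(x)=\bigcap_{\sigma>0}F^\sigma(x),$$

$$F[x,y]=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt.$$

The integral is defined for fields. It is also defined for monotone operators with nonempty values, for which it does not depend on the selection. The *circulation* of $F$ around a triangle is $F[x,y]+F[y,z]+F[z,x]$.

**Lemma 2.1.** (a) *Let $F$ be $\varepsilon$-monotone and bounded by $M$ on $B(x,\sigma)\cup B(x',\sigma')$, where $\sigma,\sigma'\ge0$. For $w\in F^\sigma(x)$ and $w'\in F^{\sigma'}(x')$,*

$$\langle w-w',x-x'\rangle\ge-\varepsilon|x-x'|-(2M+\varepsilon)(\sigma+\sigma').\tag{2.4}$$

(b) *Let $A$ be monotone on $\mathbb R^n$, with nonempty values bounded by $M$. If $|x-y|\le r$ and a field $F$ satisfies $F(z)\in A^\sigma(z)+\varepsilon B$ on $[x,y]$, where $\sigma>0$, then*

$$|F[x,y]-A[x,y]|\le\varepsilon r+4M\sqrt{\sigma r}.\tag{2.5}$$

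*Proof.* For values of $F$ on the two balls, (2.4) follows from (2.3), and it passes to closed convex hulls. In (b), let $e$ be the unit direction of the segment and let $a$ be a selection of $A$. By (2.4),

$$\langle F(z),e\rangle\le\langle a(z+te),e\rangle+\varepsilon+2M\sigma/t,\qquad t>0.$$

Shifting the segment by $te$ changes the integral of $A$ by at most $2Mt$. Integrate, take $t=\sqrt{\sigma r}$, and repeat with $-e$. $\square$

**Lemma 2.2.** *If $F$ is submonotone, then $\overline F$ is submonotone and upper semicontinuous, with nonempty compact convex values. If $t_j\downarrow0$, $e_j\to e$ and $w_j\in\overline F(x+t_je_j)$, then*

$$\langle w_j,e\rangle\to h_{\overline F(x)}(e).\tag{2.6}$$

*Proof.* Submonotonicity follows from (2.4) as $\sigma,\sigma'\to0$. The nonempty compact convex sets $F^\sigma(x)$ decrease to $\overline F(x)$ and contain $\overline F(y)$ for $|y-x|<\sigma$, which gives upper semicontinuity. In (2.6), the upper limit is bounded by upper semicontinuity and the lower limit by (2.3). $\square$

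We call a submonotone operator $T$ *maximal* if $T=\overline T$, that is, if it is upper semicontinuous with nonempty compact convex values. By (2.6), the width of $T(x+te)$ in the direction $e$ tends to zero with $t$. Hence a Hausdorff continuous $T$ is single-valued.

**Lemma 2.3.** *Let $E$ be locally Lipschitz, let $F,G$ be submonotone, and suppose that $\nabla E(x)\in F(x)+G(x)$ almost everywhere. Then $E$ is lower-$C^1$ and $\partial E=\overline F+\overline G$.*

*Proof.* Let $F_0$ be the restriction of $\nabla E$ to the set where the inclusion holds. It is submonotone, and $\partial E=\overline{F_0}$ by the gradient formula [7, Theorem 2.5.1]. So $E$ is lower-$C^1$. Applying (2.6) to $F_0,F,G$ along points of this dense set, we see that the support functions add. $\square$

Finally, we recall some convex geometry [22]. For a nonempty compact convex set $H$, put

$$m(H)=\int h_H(e)\,de\ge0,\qquad \operatorname{st}(H)=n\int h_H(e)\,e\,de,$$

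where $de$ is the invariant probability measure on the unit sphere. The Steiner point $\operatorname{st}(H)$ belongs to $H$. For $T$ maximal submonotone, $F(x)=\operatorname{st}(T(x))$ is a submonotone field, and $\overline F=T$ by (2.6). If $H'\subset H$, then

$$|\operatorname{st}(H)-\operatorname{st}(H')|\le n\,(m(H)-m(H')).\tag{2.7}$$

Fix $R=2n+1$. If $H'\subset H\subset RB$, then $h_H-h_{H'}$ is nonnegative and $2R$-Lipschitz. Hence there is a nondecreasing function $d$, with $0<d(\varepsilon)\le\varepsilon$, such that for these sets

$$H\not\subset H'+\varepsilon B\quad\Longrightarrow\quad m(H)-m(H')\ge d(\varepsilon).\tag{2.8}$$

## 3. Integration theory.

In this section, we determine when a submonotone operator is a subdifferential up to a continuous field.

**Definition 3.1.** *A field on $\Omega$ is asymptotically irrotational if its circulation around triangles of diameter at most $r$ is $o(r)$ as $r\to0$, uniformly on compact subsets of $\Omega$.*

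This property is preserved by locally finite sums with continuous coefficients. The main point is to pass from triangles to polygons with arbitrarily many sides.

**Lemma 3.1.** *Let $F$ be a compactly supported, submonotone and asymptotically irrotational field on $\mathbb R^n$. For each $\varepsilon>0$ there is $\delta>0$ such that $|\oint_\gamma F|\le\varepsilon\ell$ for every closed polygonal path $\gamma$ of length $\ell\le\delta$.*

*Proof.* Assume $|F|\le1$. Fix $\kappa\in(0,\frac12]$ and put

$$\eta=\kappa^3,\qquad q=\lceil\eta^{-2}\rceil,\qquad N=q^2,\qquad L=N^{N^2}.$$

Choose $\delta$ so that $\omega(3\delta)\le1/q$ and so that, for $r\le\delta$, circulations around triangles of diameter at most $r$ are bounded by $\eta r/L$.

Parametrize $\gamma$ by arc length. For $I=[t',t'']\subset[0,\ell]$ with midpoint $t_I$, define

$$e_I=\frac{\gamma(t'')-\gamma(t')}{|I|},\qquad \operatorname{Var}(I)=\int_I|\gamma'-e_I|^2\le|I|,\qquad H_I=F^{|I|}(\gamma(t_I)),$$

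$$g(I)=\int_I\langle F(\gamma),\gamma'\rangle-F[\gamma(t'),\gamma(t'')]\le2|I|.$$

If $J\subset I$, then $H_J\subset H_I$. For every partition of $I$ into intervals $J$,

$$\operatorname{Var}(I)=\sum\operatorname{Var}(J)+\sum|J|\,|e_J-e_I|^2.\tag{3.1}$$

If the partition has at most $L$ members, a decomposition into triangles gives

$$g(I)\le\sum g(J)+\eta|I|.\tag{3.2}$$

We shall prove by induction on $k$ that

$$m(H_I)<k\kappa^2/n\quad\Longrightarrow\quad g(I)\le\kappa\operatorname{Var}(I)+70k\eta|I|.\tag{3.3}$$

Since $m(H_I)\le1$, we may then take $I=[0,\ell]$ and $k\le2n/\kappa^2$, and obtain $\oint_\gamma F\le(1+140n)\kappa\ell$. The same bound holds for the reversed path, which proves the lemma. For $k=0$, (3.3) is vacuous. Assume it for $k$, and let $m(H_I)<(k+1)\kappa^2/n$.

(a) *Reduction to thin intervals.* The *width* of $J$ is $\max_{v,v'\in H_J}\langle v-v',e_J\rangle$, and $J$ is *thin* if its width is at most $\eta$.

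Divide $I$ successively into $N^j$ equal parts, $j\le N^2$. By (3.1), in some generation the mean of $|e_J-e_P|^2$ is at most $N^{-2}$, where $P$ is the parent of $J$. For a parent $P$ with children $J_1,\dots,J_N$ of length $s$, put $\lambda_P=\sum_i|e_{J_i}-e_P|$. The mean of $\lambda_P$ over the parents is at most $1$.

The vector $\gamma(t_{J_{i+q}})-\gamma(t_{J_i})$ differs from $qse_P$ by at most $s(\lambda_P+2)$. Hence (2.4) gives

$$\langle v'-v,e_P\rangle\ge-(11+2\lambda_P)/q,\qquad v\in H_{J_i},\ v'\in H_{J_{i+q}}.$$

Let $b_i=\min_{H_{J_i}}\langle\cdot,e_P\rangle$. The oscillation of $\langle\cdot,e_P\rangle$ on $H_{J_i}$ is at most $b_{i+q}-b_i+(11+2\lambda_P)/q$ for $i\le N-q$, and at most $2$ for the other $i$. These oscillations sum to at most $q(15+2\lambda_P)$, so the widths of the children sum to at most $q(15+4\lambda_P)$.

The mean width in this generation is therefore at most $19/q\le19\eta^2$. Its intervals which are not thin have total length at most $19\eta|I|$. By (3.1) and (3.2), it suffices to prove, for thin $J\subset I$, that

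$$g(J)\le\kappa\operatorname{Var}(J)+(70k+30)\eta|J|.\tag{3.4}$$

(b) *An adapted partition.* Let $v_*=\operatorname{st}(H_J)$. Choose $\rho_0>0$ whose product with the number of corners of $\gamma$ is at most $\eta|J|$. The function

$$\rho(t)=\inf\{\sigma\ge\rho_0:\operatorname{dist}(v_*,F^\sigma(\gamma(t)))\le\kappa^2\}$$

is finite and $1$-Lipschitz on $J$. Start with the set $X$ of the endpoints of $J$. As long as the compact set $\{t\in J:\rho(t)\le\eta^2\operatorname{dist}(t,X)\}$ is nonempty, add to $X$ a point of it at which $\rho$ is least. The selected values of $\rho$ do not decrease, and the process stops because $\rho\ge\rho_0$. We obtain $X=\{t_0<\dots<t_{p+1}\}$ with

$$\rho(t_i)\le\eta^2|t_i-t_j|\quad(1\le i\le p,\ j\ne i),\qquad\rho(t)>\eta^2\operatorname{dist}(t,X)\quad(t\in J).\tag{3.5}$$

Put $x_i=\gamma(t_i)$ and $J_i=[t_i,t_{i+1}]$. For $1\le i\le p$, choose $v_i\in F^{2\rho(t_i)}(x_i)\subset H_J$ with $|v_i-v_*|\le\kappa^2$.

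Let $1\le i<j\le p$, $\tau=t_j-t_i$ and $z=x_j-s(x_j-x_i)$, where $0<s\le1$. By (2.4) and (3.5),

$$\langle F(z)-v_j,x_j-x_i\rangle\le\eta\tau+\tau\min(2,6\eta^2/s)\le\eta\tau\big(1+\sqrt{12/s}\big).$$

Integrating in $s$, and arguing in the same way at $x_i$, we get

$$\langle v_i,x_j-x_i\rangle-8\eta\tau\le F[x_i,x_j]\le\langle v_j,x_j-x_i\rangle+8\eta\tau.$$

For $p\ge2$, it follows that

$$\begin{aligned}\sum_{i=1}^{p-1}F[x_i,x_{i+1}]-F[x_1,x_p]&\le\sum_{i=1}^{p-1}|J_i|\langle v_{i+1}-v_1,e_{J_i}\rangle+16\eta|J|\\&\le2\kappa^2\sum_{i=1}^{p-1}|J_i|\,|e_{J_i}-e_J|+17\eta|J|,\end{aligned}$$

where we have used that $J$ is thin. Now use $2\kappa^2s\le\kappa s^2+\eta$ and add the circulation around $x_0,x_1,x_p,x_{p+1}$. This gives

$$g(J)\le\sum_{i=0}^pg(J_i)+\kappa\sum_{i=0}^p|J_i|\,|e_{J_i}-e_J|^2+19\eta|J|.\tag{3.6}$$

For $p\le1$, (3.6) follows from (3.2).

(c) *The induction step.* Divide each $J_i$ into $\lceil\eta^{-3}\rceil\le L$ equal intervals $J'$. By (3.2), this costs at most $\eta|J|$ in total. The intervals whose midpoints are within $\eta|J_i|$ of an endpoint of $J_i$ have total length at most $4\eta|J|$. For every other $J'$, (3.5) gives $\rho(t_{J'})>|J'|$, and there are two cases.

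If $|J'|\ge\rho_0$, then $\operatorname{dist}(v_*,H_{J'})>\kappa^2$. By (2.7), $m(H_{J'})<k\kappa^2/n$, so (3.3) applies to $J'$.

If $|J'|<\rho_0$, then $g(J')=0$ unless $J'$ has a corner in its interior. The intervals of the latter kind have total length at most $\eta|J|$.

Using $g(J')\le2|J'|$ for the exceptional intervals, we obtain

$$\sum g(J_i)\le\kappa\sum\operatorname{Var}(J_i)+(70k+11)\eta|J|.$$

Together with (3.6) and (3.1), this proves (3.4). $\square$

**Theorem 3.1.** *Let $F$ be a submonotone field on an open set $\Omega\subset\mathbb R^n$. Then $\overline F=\partial E+G$ for some lower-$C^1$ function $E$ and some continuous field $G$ if and only if $F$ is asymptotically irrotational.*

*Proof.* (a) *Necessity.* Since $E'(z;\cdot)=h_{\partial E(z)}$, every selection of $\partial E$ has integral $E(y)-E(x)$ along $[x,y]$. A continuous field is asymptotically irrotational.

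(b) *Sufficiency.* First let $F$ have compact support in $\mathbb R^n$. Take $\varepsilon,\delta$ as in Lemma 3.1, and an open ball $U$ of radius $\delta/4$. A closed polygon in $U$ of length $\ell>\delta$ can be cut into at most $3\ell/\delta$ arcs of length at most $\delta/2$. Joining their ends to the centre, we see that $|\oint F|\le3\varepsilon\ell$ for all closed polygons in $U$.

Let $u(x)$ be the infimum of $\int_\gamma F+3\varepsilon\operatorname{length}(\gamma)$ over the polygons in $U$ from the centre to $x$. Then $u$ is finite, vanishes at the centre, and satisfies

$$|u(y)-u(x)-F[x,y]|\le3\varepsilon|y-x|.$$

So $u$ is Lipschitz and $|\nabla u-F|\le3\varepsilon$ almost everywhere. For a smooth periodic partition of unity $(\chi_i)$ subordinate to such balls,

$$\Big\|F-\nabla\sum\chi_iu_i+\sum u_i\nabla\chi_i\Big\|_{L^\infty}\le3\varepsilon.$$

Thus $F$ lies in the closure of $\mathcal X+\mathcal Y$ in $L^\infty$, where $\mathcal X$ is the closed subspace of gradients of Lipschitz functions and $\mathcal Y$ is that of bounded uniformly continuous fields.

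This sum is closed, by the argument used for Sarason's space $H^\infty+C$, see Rudin [21]. Indeed, if $0\ne\Psi=\nabla u+G\in\mathcal X+\mathcal Y$ and $\varphi$ is a mollifier with sufficiently small support, then

$$\Psi=\nabla(u-u*\varphi)+(\Psi*\varphi+G-G*\varphi),$$

and the two terms have norms at most $3\|\Psi\|$ and $2\|\Psi\|$. We apply this to the terms of an absolutely convergent series in $\mathcal X+\mathcal Y$ with sum $F$, and obtain $F=\nabla E+G$ almost everywhere.

In general, take a smooth partition of unity $(\chi_i)$ on $\Omega$ with compact supports. Take smooth $\tilde\chi_i\ge0$, equal to $1$ on $\operatorname{supp}\chi_i$, whose supports in $\Omega$ are compact and locally finite. Write $\chi_iF=\nabla E_i+G_i$ and put $E=\sum\tilde\chi_iE_i$. Then $F-\nabla E$ agrees almost everywhere with the continuous field $\sum(\tilde\chi_iG_i-E_i\nabla\tilde\chi_i)$, and Lemma 2.3 completes the proof. $\square$

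**Theorem 3.2.** *If $n\le2$, every maximal submonotone operator on an open subset of $\mathbb R^n$ has the form $\partial E+G$, where $E$ is lower-$C^1$ and $G$ is a continuous field.*

*Proof.* Let $F$ be the Steiner selection of the operator. For $n=1$ all circulations vanish. Let $n=2$, and suppose that triangles in $B(x_j,r_j)$ have circulations at least $\beta r_j$, where $\beta>0$, $r_j\to0$ and $x_j\to x\in\Omega$.

Along a subsequence, the graphs of $F_j(z)=F(x_j+r_jz)$ converge in the sense of Kuratowski to the graph of a bounded monotone operator $A$ with nonempty values on $\mathbb R^2$. On $B$ we have $F_j(z)\in A^{\sigma_j}(z)+\sigma_jB$ with $\sigma_j\to0$. By (2.5), $A$ has a nonzero circulation. After passing to a further subsequence, there are two cases.

If $(x-x_j)/r_j\to z_0$, then by Lemma 2.2 each $a\in A(z)$ belongs to $H=\overline F(x)$ and satisfies $\langle a,z-z_0\rangle=h_H(z-z_0)$. Thus $A(z)\subset\partial h_H(z-z_0)$.

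If $|x_j-x|/r_j\to\infty$ and $(x_j-x)/|x_j-x|\to e$, then (2.6) shows that $\langle a,e\rangle$ has a constant value $c$ on the range of $A$. Let $\nu$ be a unit vector orthogonal to $e$. The pairs $(\langle z,\nu\rangle,\langle a,\nu\rangle)$, with $a\in A(z)$, form a monotone subset of $\mathbb R\times\mathbb R$. So $A$ is contained in the subdifferential of $c\langle z,e\rangle+\psi(\langle z,\nu\rangle)$ for some convex $\psi$.

In both cases all circulations of $A$ vanish, a contradiction. Theorem 3.1 now applies. $\square$

**Example 3.1.** Theorem 3.2 fails for $n\ge3$. Let $\Pi$ be the projection onto the unit disc of $\mathbb R^2$. Let $v$ be a smooth field supported in the open disc, with $\|Dv\|\le1$ and $\operatorname{curl}v\not\equiv0$. Then $A=\Pi+v$ is monotone, and comparison with distant points shows that its values lie in the disc. For $(y,z)\in\mathbb R^2\times\mathbb R$, put

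$$X=\Pi(y/z^2)\ \text{ if }z\ne0,\qquad X=y/|y|\ \text{ if }z=0,\ y\ne0,\qquad X=0\ \text{ at the origin},$$

and $F(y,z)=(A(X),0)$. The vector $y-z^2X$ lies in the normal cone of the disc at $A(X)$. Hence

$$\langle A(X)-A(X'),y-y'\rangle\ge\langle A(X)-A(X'),z^2X-z'^2X'\rangle\ge-2|z^2-z'^2|.$$

This gives submonotonicity at the origin, and $F$ is continuous elsewhere. In each plane $z=\text{const}\ne0$ there is a triangle near the axis with diameter $O(z^2)$ and circulation $cz^2$, where $c\ne0$ is fixed. So $F$ is not asymptotically irrotational. For $n>3$, add dummy variables.

## 4. Existence of an auxiliary superpotential.

In this section, we cancel the circulation of a submonotone field by adding another submonotone field. We first treat smooth monotone maps, in a form that can be repeated at smaller scales.

For a convex body $P$ with volume $|P|$ and outer normal $\nu$, and a nonempty compact convex set $C$, we have [22]

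$$\operatorname{Per}_C(P):=\lim_{t\downarrow0}\frac{|P+tC|-|P|}{t}=\int_{\partial P}h_C(\nu).$$

**Definition 4.1.** *A pair $(C,D)$ of nonempty compact convex sets is admissible if $C+D$ contains a convex body $P$ with $\operatorname{Per}_C(P)\le|P|$. A map $A:\mathbb R^n\to C$ exhausts $C$ if $\langle A(x+te),e\rangle\to h_C(e)$ as $t\to\infty$, for all $x,e$.*

For matrices we write $Y:Z=\operatorname{tr}(Y^{\top}Z)$.

**Lemma 4.1.** *Let $(C,D)$ be admissible, and let $A$ be a smooth monotone map which exhausts $C$. Let $\Sigma(x)$ be the square root of the symmetric part of the Jacobian $A'(x)$. There is a convex function $E$ on $\mathbb R^n$ such that $S=\partial E-A$ is monotone, takes its values in $D$, and*

$$ZZ^{\top}:\nabla^2E\ge(Z:\Sigma)^2\tag{4.1}$$

*in the sense of distributions, for every constant $n\times n$ matrix $Z$.*

*Proof.* Let $P$ be as in Definition 4.1. The set $\mathcal U$ of convex functions $u$ on $\mathbb R^n$ with $u(0)=0$ and all subgradients in $P$ is convex, and is compact for locally uniform convergence. For $0\le\varphi\in C_c^\infty(\mathbb R^n)$, put

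$$L_{Z,\varphi}(u)=\int u\,ZZ^{\top}:\nabla^2\varphi-\int\varphi\,(Z:\Sigma)^2.$$

Suppose that no $u\in\mathcal U$ makes all these continuous affine functionals nonnegative. By compactness and finite dimensional separation, there are finitely many pairs $(Z_i,\varphi_i)$ with

$$\max_{u\in\mathcal U}\sum_iL_{Z_i,\varphi_i}(u)<0.\tag{4.2}$$

Put $f=\sum\varphi_i(Z_i:\Sigma)^2$. This function is continuous, and $\int f>0$ by (4.2). Let $U$ be an open ball containing the supports of the $\varphi_i$, and let $\rho>f$ be smooth on $\overline U$.

We use the theorem of Brenier and Caffarelli ([5], [6], see also [11]): a smooth positive probability density on a closed ball is carried to the uniform distribution on a convex body by the gradient of a convex function which is smooth in the open ball. Thus there is a convex $u\in C^\infty(U)$ with $\nabla u(U)\subset P$, whose Hessian $M$ satisfies $\det M=|P|\rho/\int_U\rho$. Extending $u$ by the supremum of its tangent planes and subtracting a constant, we have $u\in\mathcal U$.

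For $t>0$, the strictly monotone map $\nabla u+tA$ sends $U$ injectively into $P+tC$. Adding a skew matrix to a positive definite matrix does not decrease its determinant. Hence

$$|P+tC|\ge\int_U\det(M+t\Sigma^2)\ge|P|+t\int_U\det M\,\operatorname{tr}(M^{-1}\Sigma^2).$$

Letting $t\downarrow0$ and using admissibility, we get $\int_U\rho\operatorname{tr}(M^{-1}\Sigma^2)\le\int_U\rho$.

Put $k=\sum\varphi_iZ_iZ_i^{\top}:M$. The Cauchy-Schwarz inequality for matrices gives $f\le k\operatorname{tr}(M^{-1}\Sigma^2)$. Therefore

$$\Big(\int f\Big)^2\le\Big(\int_U\sqrt{f\rho}\Big)^2\le\int_Uk\int_U\rho.$$

Since $\sum L_{Z_i,\varphi_i}(u)=\int k-\int f$, this contradicts (4.2) when $\int_U\rho$ is close to $\int f$. So some $E\in\mathcal U$ satisfies (4.1).

Take $Z=eb^{\top}$, with $b$ in a countable dense subset of the unit sphere. The measure $\partial_e^2E$ dominates all the functions $\langle\Sigma e,b\rangle^2$, and hence their supremum $\langle A'e,e\rangle$. The mollifications of $\nabla E-A$ are therefore monotone. Since $A$ is continuous, $S$ is monotone. For $s\in S(x)$, comparison with $S(x+te)$ gives

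$$\langle s,e\rangle\le h_P(e)-\langle A(x+te),e\rangle\to h_P(e)-h_C(e)\le h_D(e).$$

Thus $s\in D$. $\square$

The next lemma shows that the local ranges of $A$ and $S$ again form an admissible pair, after an arbitrarily small enlargement.

**Lemma 4.2.** *Let $0<\theta\le1$ and $\mu(\theta)=\theta^2/(48nR^2)$. There is $N=N(n,\theta)\ge1$ with the following property. Let $C,D\subset RB$ and $A,E,S$ be as in Lemma 4.1. For every $x\in\mathbb R^n$ and $\sigma>0$, there is a compact convex set $C'$ such that*

$$A^\sigma(x)+2\mu(\theta)B\subset C'\subset C+\theta B$$

*and the pair $(C',S^{N\sigma}(x)+\theta B)$ is admissible.*

*Proof.* Let $x=0$. Put

$$\zeta=\frac\theta{4R},\qquad\mu=\mu(\theta)=\frac{\zeta^2}{3n},\qquad\Gamma=\frac{12R^2}{\zeta\mu},\qquad N=\Gamma^{1+R/d(\mu)}.$$

The numbers $m(A^t(0))$ are nondecreasing in $t$ and lie in $[0,R]$. By (2.8), there is $t=\Gamma^j\sigma$, $j\ge0$, with $\Gamma t\le N\sigma$ and

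$$A^{\Gamma t}(0)\subset A^t(0)+\mu B.\tag{4.3}$$

The set $C'=A^t(0)+2\mu B$ satisfies the required inclusions.

Put $b=\zeta\Gamma t$ and $u(y)=E_*(y)+\zeta^2|y|^2/(4b)$, where $E_*$ is a mollification of $E$. Since $\Sigma$ is continuous, we can choose the mollifier so that $|E_*-E|\le b/4$, and so that $ZZ^{\top}:\nabla^2u\ge(Z:\Sigma)^2$ holds at every point of $B(0,2\Gamma t)$ for every $Z$. Here the quadratic term absorbs the error of mollification. Taking $Z=(\nabla^2u)^{-1}\Sigma$ at each point, we obtain

$$\operatorname{tr}\big((\nabla^2u)^{-1}A'\big)\le1\qquad\text{on }B(0,2\Gamma t).\tag{4.4}$$

Let $u^*$ be the conjugate of $u$, and put

$$X=\nabla u^*,\qquad p_0=\nabla u(0),\qquad P_0=\{p:u^*(p)+u(0)\le b\}.$$

Strong convexity of $u$ gives

$$\frac{\zeta^2}{4b}|X(p)|^2\le u^*(p)+u(0)\le\frac b{\zeta^2}|p-p_0|^2.$$

Thus $P_0$ is a convex body with smooth boundary, it contains $B(p_0,\zeta)$, and $|X|\le2\Gamma t$ on it. By (4.4), $\operatorname{div}(A\circ X)\le1$ on $P_0$. For a unit vector $e$ and $p\in P_0$,

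$$\langle p,e\rangle\le\frac{u(\Gamma te)-u(0)+b}{\Gamma t}\le\frac{E(\Gamma te)-E(0)}{\Gamma t}+2\zeta.\tag{4.5}$$

In particular, $P_0\subset3RB$.

On $\partial P_0$ the outer normal is $\nu=X/|X|$, and $b\le\langle p-p_0,X\rangle\le6R|X|$. Hence (2.4) gives

$$\langle A(X),\nu\rangle\ge h_{A^t(0)}(\nu)-2Rt/|X|\ge h_{C'}(\nu)-3\mu.$$

Also $n|P_0|=\int_{\partial P_0}\langle p-p_0,\nu\rangle\ge\zeta\operatorname{area}(\partial P_0)$. By the divergence theorem,

$$\operatorname{Per}_{C'}(P_0)\le|P_0|+3\mu\operatorname{area}(\partial P_0)\le(1+\zeta)|P_0|.$$

So $P=(1+\zeta)P_0$ satisfies $\operatorname{Per}_{C'}(P)\le|P|$. Finally, for $s\in S(\Gamma te)$, convexity of $E$ together with (4.5) and (4.3) gives

$$h_P(e)\le\langle A(\Gamma te)+s,e\rangle+(2+3R)\zeta\le h_{C'}(e)+h_{S^{N\sigma}(0)}(e)+\theta.\qquad\square$$

**Lemma 4.3.** *For $0<\mu\le1$ and $0<\lambda\le\frac14$, there is $\omega_0=\omega_0(n,\mu,\lambda)>0$ with the following property. Let $F$ be a field on $\mathbb R^n$ with $|F|\le1$, which is $\omega_0$-monotone on $B(x,4r)$. Let $C$ be a compact convex set containing $F(B(x,4r))+\mu B$. Then there is a smooth monotone map $A$ which exhausts $C$ and satisfies*

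$$F(z)\in A^{\lambda r}(z)+\mu B,\qquad z\in B(x,2r).\tag{4.6}$$

*Proof.* Let $x=0$, $r=1$ and $\tau=\mu\lambda/24$. Let $\varphi$ be an even mollifier supported in $\tau B$, and put $c=\int|\nabla\varphi|$. Choose $\omega_0\le\mu/4$ with $3c\omega_0\le\mu/2$.

On each chord of $4B$ with unit direction $e$, the function $\langle F,e\rangle$ is within $\omega_0$ of its running supremum, which is nondecreasing. Hence $\partial_e\langle F*\varphi,e\rangle\ge-c\omega_0$ on $3B$. The map $G(z)=(F*\varphi)(z)+c\omega_0z$ is therefore monotone on $3B$, with values in $C$.

Denoting normal cones by $\mathcal N$, put

$$\widehat A=\big((G+\mathcal N_{3B})^{-1}+\mathcal N_C\big)^{-1}.$$

We use standard facts from [20, Chapter 12]. The operator $G+\mathcal N_{3B}$ is maximal monotone with bounded domain, so it is surjective. Its inverse is defined everywhere, and thus the sum with $\mathcal N_C$ is maximal monotone with domain $C$. It follows that $\widehat A$ is maximal monotone with domain $\mathbb R^n$ and range $C$. It extends $G$, and so equals $G$ in the interior of $3B$.

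The map $A=\widehat A*\varphi$ is smooth and monotone, with values in $C$. For $w\in C$, monotonicity with respect to a point of $\widehat A^{-1}(w)$ gives $\liminf_{t\to\infty}\langle A(z+te),e\rangle\ge\langle w,e\rangle$. So $A$ exhausts $C$.

For $|z|\le2$ and $|e|=1$, we have $A(z+\lambda e)\in F^{2\tau}(z+\lambda e)+\frac\mu2B$. By (2.4),

$$\langle F(z),e\rangle\le\langle A(z+\lambda e),e\rangle+\tfrac\mu2+\omega_0+6\tau/\lambda\le h_{A^\lambda(z)}(e)+\mu.\qquad\square$$

We can now prove the main result.

**Theorem 4.1.** *Let $T$ be a maximal submonotone operator on an open set $\Omega\subset\mathbb R^n$. There are a maximal submonotone operator $S$ and a lower-$C^1$ function $E$ on $\Omega$ such that*

$$T(x)+S(x)=\partial E(x),\qquad\text{for all }x\in\Omega.$$

*Proof.* (a) *Reduction.* It suffices to prove the following statement. If $F$ is a compactly supported submonotone field on $\mathbb R^n$, then there is a submonotone field $\Phi$ such that $F+\Phi$ is asymptotically irrotational.

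Indeed, take $\chi_i,\tilde\chi_i$ as in the proof of Theorem 3.1. Let $\Phi_i$ correspond to $F_i=\chi_i\operatorname{st}(T)$, and put $\Phi=\sum\tilde\chi_i\Phi_i$. Theorem 3.1 applies to

$$\operatorname{st}(T)+\Phi=\sum\tilde\chi_i(F_i+\Phi_i).$$

It gives $\nabla E=\operatorname{st}(T)+\Phi-G$ almost everywhere, with $G$ continuous. By Lemma 2.3, we may take $S=\overline\Phi-G$.

So let $F$ be as in the statement, with modulus $\omega$. We may assume $|F|\le1$.

(b) *Parameters.* Put $r_i=2^{-i}$ and $\theta(\varepsilon)=\varepsilon d(\varepsilon)/(2R)$. For large integers $\ell\ge3$, choose numbers $\varepsilon(\ell)\le1$ which are nonincreasing and tend to zero so slowly that $N(n,\theta(\varepsilon(\ell)))\le\ell$.

Next choose a nondecreasing sequence of such integers $\ell_i\to\infty$, $i\ge i_0$, and write

$$\varepsilon_i=\varepsilon(\ell_i),\qquad\theta_i=\theta(\varepsilon_i),\qquad\mu_i=\mu(\theta_i),\qquad N_i=N(n,\theta_i)\le\ell_i.$$

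We require that the sequence increase by unit steps, that it take each of its values $\ell$ at least $2\ell$ times, and that

$$\omega(8r_i)\le\omega_0(n,\mu_i,2^{-2\ell_i}).\tag{4.7}$$

Since $\omega(r)\to0$, this holds if $i_0$ is large and $\ell_i$ grows slowly enough.

By dilating one periodic partition of unity, we obtain for each $i$ a partition of unity $(\chi_{i,x})_x$, indexed by the points of a lattice, such that

$$\operatorname{supp}\chi_{i,x}\subset B(x,r_i),\qquad\sum_x|\chi_{i,x}(z)-\chi_{i,x}(z')|\le c_n|z-z'|/r_i.\tag{4.8}$$

(c) *Local monotone models.* A *chain* is a finite sequence $c=((i_1,x_1),\dots,(i_k,x_k))$, where $i_1\ge i_0$, the point $x_j$ belongs to the lattice of index $i_j$, and

$$\ell_{i_j}\le i_{j+1}-i_j\le2\ell_{i_j},\qquad|x_{j+1}-x_j|\le r_{i_j}+r_{i_{j+1}}.$$

To each chain $c$ with last entry $(i,x)$ we assign an admissible pair $(C_c,D_c)$ of subsets of $RB$ such that

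$$F(B(x,4r_i))+\mu_iB\subset C_c.\tag{4.9}$$

Given this pair, (4.7) and Lemma 4.3 with $\lambda=2^{-2\ell_i}$ provide a map $A_c$. Lemma 4.1 then provides $E_c$ and $S_c=\partial E_c-A_c$, with values in $D_c$.

For chains of length one we use $(2B,(2n-2)B)$, which is admissible with $P=2nB$. Let $c'$ be obtained by appending $(i',x')$ to $c$, and put

$$H=S_c^{5N_ir_{i'}}(x')\subset D_c.$$

If $D_c\subset H+\varepsilon_iB$, we *keep* the pair, that is, $(C_{c'},D_{c'})=(C_c,D_c)$. Otherwise we *replace* it by the pair $(C',H+\theta_iB)$ given by Lemma 4.2 at $x'$ with $\sigma=5r_{i'}$.

Since $B(x',4r_{i'})\subset B(x,2r_i)$ and $\mu_{i'}\le\mu_i$, condition (4.9) persists when the pair is kept. When it is replaced, (4.9) follows from (4.6), because $2^{-2\ell_i}r_i\le r_{i'}$. In both cases,

$$D_{c'}\subset H+\varepsilon_iB.\tag{4.10}$$

At a replacement, (2.8) and $\theta_i\le d(\varepsilon_i)/2$ give

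$$m(D_c)-m(D_{c'})\ge\tfrac12\big(m(D_c)-m(H)\big)\ge\tfrac12d(\varepsilon_i).\tag{4.11}$$

Along any chain, the numbers $d(\varepsilon_i)$ belonging to replacements therefore have sum at most $2R$. By the definition of $\theta$, the numbers $\theta_j$ belonging to replacements with $j\ge i$ have sum at most $\varepsilon_i\le1$. At a replacement, each new set lies within $\theta_j$ of the old one. This shows inductively that $C_c\subset3B$ and $D_c\subset(2n-1)B$, so the construction can always be continued.

Together with (4.10), the same bound shows that, for every chain $c''$ which begins with $c'$,

$$D_{c''}\subset S_c^{6N_ir_{i'}}(z)+2\varepsilon_iB,\qquad z\in B(x',r_{i'}).\tag{4.12}$$

Moreover, $\operatorname{st}(H+\theta_iB)=\operatorname{st}(H)$. By (2.7) and (4.11), the total variation of $\operatorname{st}(D_c)$ along any chain is at most $2nR$.

(d) *Averaging.* Let $\tau_i=\sum_{j=i_0}^i1/\ell_j$, with $\tau_{i_0-1}=0$. For $a\in[0,1)$, call $i$ *selected* if $(\tau_{i-1},\tau_i]$ meets $a+\mathbb Z$. A given $i$ is selected for a set of $a$ of measure $1/\ell_i$. Consecutive selected indices $i<i'$ satisfy $\ell_i\le i'-i\le2\ell_i$, and the first one is at most $i_0+2\ell_{i_0}$.

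For a chain $c$, put $\pi_c(z)=\prod_j\chi_{i_j,x_j}(z)$. Define

$$\Phi_a(z)=\lim_{k\to\infty}\sum_c\pi_c(z)\operatorname{st}(D_c),\qquad\Phi(z)=\int_0^1\Phi_a(z)\,da,$$

where the sum runs over the chains whose indices are the first $k$ selected ones. The weights sum to $1$, and the limit exists by the bound on the total variation. Each sum is continuous in $z$ and is a step function of $a$. So $\Phi$ is a field, and $|\Phi_a|,|\Phi|\le R$.

(e) *Verification.* Let $r=r_j$ with $j\to\infty$, and put $b_j=\lceil\sqrt{\ell_j}\,\rceil$. Call $a$ *good* if there are consecutive selected indices $i\le j-b_j$ and $i'\ge j+b_j$. For large $j$, the other values of $a$ have measure at most $2b_j/(\ell_j-1)=o(1)$. For good $a$, and uniformly in $a$,

$$r/r_i\le2^{-b_j}=o(1),\qquad\sigma:=6N_ir_{i'}\le6\ell_j2^{-b_j}r=o(r),\qquad\varepsilon_i+\mu_i=o(1).$$

Fix a good $a$ and a point $z_0$. Grouping the chains by their initial parts $c$ which end at the index $i$, we obtain from (4.12)

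$$\Phi_a(z)=\sum_c\pi_c(z)s_c(z),\qquad s_c(z)\in S_c^\sigma(z)+2\varepsilon_iB,$$

with fields $s_c$ bounded by $R$. Where $\pi_c(z)=0$, we take $s_c(z)=\operatorname{st}(S_c(z))$. By (4.8), $\sum_c|\pi_c(z)-\pi_c(z_0)|\le2c_nr/r_i$ on $B(z_0,r)$. Hence

$$\Phi_a(z)=\sum_c\pi_c(z_0)s_c(z)+o(1),\qquad z\in B(z_0,r).\tag{4.13}$$

If $\pi_c(z_0)>0$, then (4.6) also gives $F(z)\in A_c^\sigma(z)+\mu_iB$ on this ball.

Let $z,z'\in B(z_0,r)$. Applying (2.4) to each $S_c$ and using (4.13), we get

$$\langle\Phi_a(z)-\Phi_a(z'),z-z'\rangle\ge-o(r).$$

Applying (2.5) to $A_c$ and $S_c$, whose sum is $\partial E_c$, we get

$$(F+\Phi_a)[z,z']=\sum_c\pi_c(z_0)\big(E_c(z')-E_c(z)\big)+o(r).$$

So the circulation of $F+\Phi_a$ around any triangle in $B(z_0,r)$ is $o(r)$. These estimates are uniform in $z_0$ and in good $a$. The remaining values of $a$ contribute $o(r)$ after integration. Therefore $F+\Phi$ is asymptotically irrotational. Choosing $r$ with $r/2<|z-z'|\le r$ in the first estimate shows that $\Phi$ is submonotone. $\square$

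## 5. Equivalence results.

In this section, we return to Example 2.1 and problem (2.2).

**Theorem 5.1.** *For a locally Lipschitz function $W$ on an open set $\Omega\subset\mathbb R^n$, the following are equivalent.*

(i) *$W=E_1-E_2$, where $E_1,E_2$ are lower-$C^1$ on $\Omega$.*

(ii) *$W$ has a quasidifferential $[T,V]$ on $\Omega$ such that $T$ and $-V$ are submonotone operators.*

(iii) *There are submonotone operators $T$ and $-V$ such that $\nabla W(x)\in T(x)+V(x)$ almost everywhere.*

*In case* (iii)*, the splitting can be chosen so that $\partial E_1=\overline T+S$ and $\partial E_2=-\overline V+S$, with one maximal submonotone operator $S$.*

*Proof.* If (i) holds, then $[\partial E_1,-\partial E_2]$ satisfies (ii). If (ii) holds, then at a point of differentiability $h_{T(x)}-h_{-V(x)}=\langle\nabla W(x),\cdot\rangle$. So $T(x)=\nabla W(x)-V(x)$, which gives (iii).

Assume (iii). By Theorem 4.1, $-\overline V+S=\partial E_2$ with $E_2$ lower-$C^1$. Almost everywhere $\partial E_2$ is a singleton, and then so are $\overline V$ and $S$. Hence $E_1=W+E_2$ satisfies $\nabla E_1\in T+S$ almost everywhere. Lemma 2.3 gives (i) and the last assertion. $\square$

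Even when the whole law has no superpotential, either one of its branches can be given one.

**Theorem 5.2.** *Let $T$ and $-V$ be maximal submonotone on an open set $\Omega\subset\mathbb R^n$. There are a maximal submonotone operator $T_1$ and a lower-$C^1$ function $E$ such that, for every closed convex $K\subset\Omega$, a point $u\in K$ solves* (2.2) *if and only if*

$$\max_{w\in T_1(u)}\langle w,v-u\rangle\ge E'(u;v-u),\qquad\text{for all }v\in K.$$

*There is likewise an equivalent pair $[\partial\tilde E,V_1]$, independent of $K$, with $\tilde E$ lower-$C^1$ and $-V_1$ maximal submonotone.*

*Proof.* Write $-V+S=\partial E$ by Theorem 4.1 and put $T_1=T+S$. Then $h_{T(u)}-h_{-V(u)}=h_{T_1(u)}-E'(u;\cdot)$. For the second statement, apply Theorem 4.1 to $T$. $\square$

Upper semicontinuity of the quasidifferential is the regularity associated with continuous codifferentiability, see [9] and Kuntz [14]. It cannot replace submonotonicity in Theorem 5.1.

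**Example 5.1.** In polar coordinates on $\mathbb R^2$, let $q_k(y)=k^{-2}|y|\cos k\vartheta$. Recall that a function $h(\vartheta)$ is a support function exactly when $h''+h\ge0$. Thus $|y|+q_k(y)$ is the support function of a convex body $Q_k$, and $Q_k\to B$. Let $\chi$ be smooth, supported in the unit disc and equal to $1$ near $0$. Put $y_k=(2^{-k},0)$ and

$$W(y)=\sum_{k\ge k_0}\chi\big(2^{k+2}(y-y_k)\big)\,q_k(y-y_k).$$

The supports are disjoint, and the gradient of the $k$-th term is $O(1/k)$. So $W$ is Lipschitz, it is smooth away from $0$ and the $y_k$, and $\nabla W(0)=0$. For large $k_0$, an upper semicontinuous quasidifferential is given by $[Q_k,B]$ at $y_k$, by $[B,B]$ at $0$, and by $[\{\nabla W\},\{0\}]$ elsewhere.

Suppose that $W=E_1-E_2$ near $0$, with $E_1,E_2$ lower-$C^1$. Let $h_k$ be the support function of $\partial E_1(y_k)$. Both $h_k$ and $h_k-q_k$ are support functions, so $h_k''+h_k\ge(1-k^{-2})\max(-\cos k\vartheta,0)$. Consequently,

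$$h_k(0)+h_k(\pi)=\int_0^\pi\sin\vartheta\,d(h_k''+h_k)\ge\frac2\pi-o(1).$$

The left side is the width of $\partial E_1(y_k)$ in the direction $(1,0)$, which tends to zero by (2.6). This is a contradiction.

**Remark 5.1.** Theorem 4.1 relates the two forms of the auxiliary principle in [17], one based on a function and the other on an operator. In finite dimensions, every maximal submonotone operator $T$ has a lower-$C^1$ auxiliary function $E$ which dominates it, in the sense that $\partial E$ is the sum of $T$ and a submonotone operator. The function $E$ does not depend on the constraint set or on a continuous load added to $T$.

**Remark 5.2.** The proofs use finite dimensionality through volumes and through (2.8), and they give no result in infinite dimensional spaces. We do not assert that $S$ has the same modulus of submonotonicity as $T$, and the construction is not a numerical method. The best modulus of $S$, and effective choices of $E$ for the laws that occur in mechanics, remain to be determined.

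## REFERENCES

[1] G. Alberti - L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$,* Math. Z., 230 (1999), pp. 259–316.

[2] T. Amahroq - J.-P. Penot - A. Syam, *On the subdifferentiability of the difference of two functions and local minimization,* Set-Valued Anal., 16 (2008), pp. 413–427.

[3] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings,* Proc. Sympos. Pure Math., 18–1 (1970), pp. 1–9.

[4] J. Bourgain - H. Brezis, *On the equation $\operatorname{div}Y=f$ and application to control of phases,* J. Amer. Math. Soc., 16 (2003), pp. 393–426.

[5] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions,* Comm. Pure Appl. Math., 44 (1991), pp. 375–417.

[6] L.A. Caffarelli, *The regularity of mappings with a convex potential,* J. Amer. Math. Soc., 5 (1992), pp. 99–104.

[7] F.H. Clarke, *Optimization and Nonsmooth Analysis,* J. Wiley and Sons, New York, 1983.

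[8] A. Daniilidis - P. Georgiev - J.-P. Penot, *Integration of multivalued operators and cyclic submonotonicity,* Trans. Amer. Math. Soc., 355 (2003), pp. 177–195.

[9] V.F. Demyanov - A.M. Rubinov, *Constructive Nonsmooth Analysis,* Peter Lang, Frankfurt, 1995.

[10] S.K. Donaldson, *Moment maps and diffeomorphisms,* Asian J. Math., 3 (1999), pp. 1–15.

[11] A. Figalli, *The Monge-Ampère Equation and Its Applications,* European Mathematical Society, Zürich, 2017.

[12] R. Janin, *Sur des multiapplications qui sont des gradients généralisés,* C.R. Acad. Sci. Paris, 294 (1982), pp. 115–117.

[13] P.W. Jones, *Rectifiable sets and the traveling salesman problem,* Invent. Math., 102 (1990), pp. 1–15.

[14] L. Kuntz, *A characterization of continuously codifferentiable functions and some consequences,* Optimization, 22 (1991), pp. 539–547.

[15] J.R. Lee - A. Naor, *Extending Lipschitz functions via random metric partitions,* Invent. Math., 160 (2005), pp. 59–95.

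[16] L.W. Liu - Y.Q. Li, *On generalized set-valued variational inclusions,* J. Math. Anal. Appl., 261 (2001), pp. 231–240.

[17] M. Aslam Noor, *Generalized set-valued variational inequalities,* Le Matematiche, 52 (1997), pp. 3–24.

[18] P.D. Panagiotopoulos - G.E. Stavroulakis, *New types of variational principles based on the notion of quasidifferentiability,* Acta Mechanica, 94 (1992), pp. 171–194.

[19] D. Popovici, *Sufficient bigness criterion for differences of two nef classes,* Math. Ann., 364 (2016), pp. 649–655.

[20] R.T. Rockafellar - R.J.-B. Wets, *Variational Analysis,* Springer, Berlin, 1998.

[21] W. Rudin, *Spaces of type $H^\infty+C$,* Ann. Inst. Fourier, 25 (1975), pp. 99–125.

[22] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory,* 2nd ed., Cambridge University Press, Cambridge, 2014.

[23] J.E. Spingarn, *Submonotone subdifferentials of Lipschitz functions,* Trans. Amer. Math. Soc., 264 (1981), pp. 77–89.
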